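# Fairly-Greedy Through Its Highest Price: A Short Proof and a Faster Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A proportionally fair allocation divides a resource in proportion to the utilities of its recipients. Wang and Rudin's Fairly-Greedy algorithm learns such an allocation from bandit feedback. For $K$ individuals, $T$ units and rewards in $[c,1]$, their main theorem bounds its utility gap by $O\big(\sqrt{K^5/(c^3T)}\,\log(KT/\delta)\big)$ with probability at least $1-\delta$. We give a short proof. We view the algorithm as always buying the cheapest arm, and compare every arm with the highest price ever paid. The only tools are Hoeffding's inequality and $\log u\le u-1$. The same argument gives the faster rate $16K^2\log(2KT/\delta)/(c^2T)$.

## 1 Introduction

Advertising slots, public services and processor time often have to be handed out before their value to each recipient is known. In the model of Wang and Rudin (n.d.), an agent gives $T$ units of a resource to $K$ individuals, one unit at a time. Each unit reveals a noisy measurement of its recipient's utility $\mu_i$. The final allocation $(n_1,\dots,n_K)$ is judged by the proportional fairness objective $\sum_i\mu_i\log n_i$.

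The main result of Wang and Rudin, their Theorem 1, is that a greedy rule with no exploration bonus nearly maximizes this objective. Their proof, the only one we know of, has three stages:

1) a linear lower bound on the number of pulls of every arm (their Proposition 2);

2) a submodular inequality on multi-sets, with error terms for the estimated gains (their Proposition 3 and Lemma 1);

3) a bound on the distance to the optimal allocation, obtained by following the pairwise ratios of counts over time and applying Taylor expansions (their Proposition 4).

We replace these stages with one observation: there is a single number $P$, the highest price paid during the run, such that each $n_i$ is within order $\sqrt{n_i}$ of $\mu_iP$. To prove this for arm $i$, we look at just two rounds, the one in which $P$ was paid and the one in which $i$ was last pulled. A three-line calculation then bounds the utility gap.

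### Related Works

Proportional fairness goes back to work on network rate control (Kelly et al., 1998). When the utilities are known, the greedy rule is a divisor method of apportionment, namely the one based on the logarithmic mean (Theil and Schrage, 1977; Lauwers and Van Puyenbroeck, 2008). Describing the outcome of a divisor method by one common threshold is classical (Balinski and Young, 1980), and our Lemma 1 is a noisy version of that description.

Two further ideas come from the bandit literature. Examining the last pull of an arm is a standard step in adaptive sample allocation (Carpentier and Munos, 2011; Carpentier et al., 2015). Replacing a non-monotone index by its running extreme is the idea behind the prevailing charge in Weber's (1992) proof of the Gittins index theorem.

Rates of order $1/T$, up to logarithms, are known in neighboring problems. Yang et al. (2026) obtain one for greedy welfare maximization when values are seen before each decision. Closer to our setting, Berthet and Perchet (2017) obtain one for an upper-confidence Frank–Wolfe algorithm on smooth, strongly convex losses with an interior minimizer. They list the present objective among their examples, and propose an initial phase of forced sampling for losses that diverge at the boundary. We analyze the unmodified greedy rule, and our proof invokes none of these results.

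## 2 Background and Setting

Let $K\ge2$, and let $\mu_1,\dots,\mu_K\in(0,1]$ be the utilities. An *allocation* is a vector $x\in[0,\infty)^K$ with $\sum_i x_i=T$. Its utility is

$$f(x)=\sum_{i=1}^K\mu_i\log x_i .$$

The proportionally fair allocation $S^*$ maximizes $f$, over integer vectors if the resource is indivisible. Our bounds hold against every real allocation, so they cover both cases. Since $f(x)=-\infty$ when some $x_i=0$, we need only consider positive allocations.

The next proposition says that an allocation close to *any* multiple of $\mu$ is nearly optimal. It combines two standard facts, weak Lagrangian duality and the bound of relative entropy by the $\chi^2$-divergence.

**Proposition 1.** *For all positive allocations $x,n$ and every $P>0$,*

$$f(x)-f(n)\le\frac1P\sum_{i=1}^K\frac{(\mu_iP-n_i)^2}{n_i}.$$

*Proof.* Put $q_i=\mu_iP$. Applying $\log u\le u-1$ to both logarithms below, and then using $\sum_i x_i=\sum_i n_i$, we get

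$$
\begin{aligned}
P\,\big(f(x)-f(n)\big)&=\sum_i q_i\Big(\log\frac{x_i}{q_i}+\log\frac{q_i}{n_i}\Big)\\
&\le\sum_i\Big(x_i-2q_i+\frac{q_i^2}{n_i}\Big)\\
&=\sum_i\frac{(q_i-n_i)^2}{n_i}.\qquad\square
\end{aligned}
$$

### The Bandit Problem

Giving a unit to individual $i$ is called pulling arm $i$. Each arm $i$ has an i.i.d. sequence of rewards with mean $\mu_i$ and values in $[c,1]$, where $0<c\le1$. Its $m$-th pull reveals the $m$-th term of the sequence. We write $\bar y_{i,m}\in[c,1]$ for the average of the first $m$ terms.

The only outside result we use is Hoeffding's (1963) inequality, which gives, for fixed $i$, $m$ and $\varepsilon>0$,

$$\mathbb P\big(|\bar y_{i,m}-\mu_i|>\varepsilon\big)\le2e^{-2m\varepsilon^2}.\tag{1}$$

## 3 Algorithm

Fairly-Greedy pulls each arm once, and from then on pulls an arm with the largest estimated gain in $f$. For an arm $i$ that has been pulled $m$ times, this gain is $\bar y_{i,m}\log(1+1/m)$. We call its reciprocal the *price* of the arm:

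$$p_i(m)=\frac{\ell_m}{\bar y_{i,m}},\qquad\text{where}\quad \ell_m=\frac1{\log(1+1/m)}\in[m,\,m+1].\tag{2}$$

The bounds on $\ell_m$ hold because $\log(1+1/m)=\int_m^{m+1}du/u$. The largest gain is the lowest price, so the algorithm can be written as follows.

**Algorithm 1** Fairly-Greedy (Wang and Rudin), in terms of prices

```
Pull every arm once.
for t = K+1, ..., T do
    Pull an arm of lowest current price, breaking ties arbitrarily.
    Recompute the price of that arm using the new reward.
end for
```

In each round of the loop, we say that the algorithm *pays* the price the chosen arm had just before the pull. The horizon $T>K$ counts all pulls; Section 5 covers the other convention.

## 4 Analysis

Let $S_T=(n_1,\dots,n_K)$ be the final numbers of pulls, and let $P$ be the highest price paid during the run. Fix $\delta\in(0,1)$ and put

$$L=\log(2KT/\delta),\qquad b=\sqrt{2L}/c\ \ge 1 .$$

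**Lemma 1.** *With probability at least $1-\delta$, every arm $i$ satisfies $|\mu_iP-n_i|\le2b\sqrt{n_i}$.*

*Proof.* By (1) and a union bound, with probability at least $1-\delta$ we have $|\bar y_{i,m}-\mu_i|\le\sqrt{L/(2m)}$ for all $i\le K$ and $m\le T$. On this event, since $\ell_m\le2m$ and $\bar y_{i,m}\ge c$,

$$|\mu_i\,p_i(m)-\ell_m|=\frac{\ell_m}{\bar y_{i,m}}\,|\mu_i-\bar y_{i,m}|\le b\sqrt m.\tag{3}$$

Just before $P$ was paid, arm $i$ had been pulled some number $m\le n_i$ of times, and $P$ was the lowest price available. Hence, by (2) and (3),

$$\mu_iP\le\mu_i\,p_i(m)\le n_i+1+b\sqrt{n_i}.$$

If $n_i\ge2$, the last pull of arm $i$ cost $p_i(n_i-1)$, which is at most $P$. Hence, again by (2) and (3),

$$\mu_iP\ge\mu_i\,p_i(n_i-1)\ge n_i-1-b\sqrt{n_i}.$$

If $n_i=1$, the same lower bound on $\mu_iP$ holds because it is negative. Thus $|\mu_iP-n_i|\le1+b\sqrt{n_i}\le2b\sqrt{n_i}$. $\square$

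Substituting Lemma 1 into Proposition 1 gives the main result.

**Theorem 1.** *Suppose the rewards lie in $[c,1]$. With probability at least $1-\delta$, the output of Fairly-Greedy satisfies, for every allocation $x$,*

$$f(x)-f(S_T)\le\min\Big\{\frac{16K^2L}{c^2T},\ KL\Big\}\le4L\sqrt{\frac{K^3}{c^2T}}.\tag{4}$$

*In particular, the bound of Wang and Rudin holds:*

$$f(S_T)\ge f(S^*)-8\sqrt{\frac{K^5}{c^3T}}\,\log(KT/\delta).\tag{5}$$

*Proof.* A most-pulled arm $j$ has $n_j\ge T/K>1$. Its last pull shows that

$$P\ge p_j(n_j-1)\ge n_j-1\ge \frac{n_j}{2}\ge\frac{T}{2K}.$$

On the event of Lemma 1, Proposition 1 therefore gives

$$f(x)-f(S_T)\le\frac{4Kb^2}{P}\le\frac{16K^2L}{c^2T}.$$

Also $f(x)-f(S_T)\le K\log T\le KL$, because $x_i\le T$ and $n_i\ge1$. The minimum of two positive numbers is at most their geometric mean, which proves (4). For (5), take $x=S^*$ and use $c\le1\le K$ and $L\le2\log(KT/\delta)$. $\square$

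## 5 Discussion: The Highest Price and Modeling Conventions

**Why the highest price.** With known utilities, prices only rise, and the last price paid is the classical threshold of the divisor method. With estimated utilities, prices can fall. For example, rewards $0.1$ and then $1$ give $p_i(1)\approx14.4$ and $p_i(2)\approx4.5$. The highest price paid still has the two properties we need: no pull cost more, and every arm's price was at least that high at some moment. The error in (3) increases with $m$, so it does not matter how early that moment came. This is why the proof needs no preliminary lower bound on each arm's count.

**Counting the initial pulls.** The analysis of Wang and Rudin counts all pulls, as we do, while their pseudocode runs $T\ge1$ greedy rounds after the initialization. For the latter convention, apply (4) with horizon $T+K$. The optimal utility increases with the budget, and $\log(2K(T+K)/\delta)\le4\log(KT/\delta)$. So (5) holds with $16$ in place of $8$, whether $S^*$ has budget $T$ or $T+K$. If $T=K$ and only the initialization takes place, the bound $K\log T$ already implies (4) and (5).

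**Dependent rewards.** Independence enters only through (1). It is enough that each reward from arm $i$ lie in $[c,1]$ and have conditional mean $\mu_i$ given the past. The centered rewards of that arm, padded with zeros after its last pull, are then martingale differences in an interval of length at most one. The Azuma–Hoeffding inequality gives (1) for such sequences, and the rest of the proof is unchanged.

## 6 Conclusion

The main theorem of Wang and Rudin follows from comparing each arm with the highest price paid and applying $\log u\le u-1$. The proof keeps their algorithm and assumptions and gives explicit constants. It also improves the dependence on the horizon from $\log T/\sqrt T$ to $\log T/T$.

## References

Balinski, M. L. and Young, H. P. (1980). The theory of apportionment. IIASA Working Paper WP-80-131.

Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. arXiv:1702.06917.

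Carpentier, A., Lazaric, A., Ghavamzadeh, M., Munos, R., Auer, P., and Antos, A. (2015). Upper-confidence-bound algorithms for active learning in multi-armed bandits. arXiv:1507.04523.

Carpentier, A. and Munos, R. (2011). Finite-time analysis of stratified sampling for Monte Carlo. In *Advances in Neural Information Processing Systems*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Kelly, F. P., Maulloo, A. K., and Tan, D. K. H. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252.

Lauwers, L. and Van Puyenbroeck, T. (2008). Minimally disproportional representation: generalized entropy and Stolarsky mean-divisor methods of apportionment. Discussion paper, KU Leuven.

Theil, H. and Schrage, L. (1977). The apportionment problem and the European Parliament. *European Economic Review*, 9:247–263.

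Wang, T. and Rudin, C. (n.d.). Bandit learning for proportionally fair allocations, simply solved. Manuscript.

Weber, R. R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2:1024–1033.

Yang, Z., Kumar, R., and Kroer, C. (2026). Online generalized-mean welfare maximization: achieving near-optimal regret from samples. arXiv:2602.10469.
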